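\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\X}{\mathscr X}
\newcommand{\Y}{\mathscr Y}
\newcommand{\R}{\mathbb R}
\newcommand{\xb}{\bar x}
\newcommand{\phb}{\varphi^{\rm box}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sr}{subreg}

\begin{document}
\title{Directional normality conditions as necessary and sufficient conditions for metric subregularity of relaxed systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
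Bai, Ye and Zhang proved that a system $P(x)\in\Lambda$, with $P$ continuous and $\Lambda$ closed, is metrically subregular under their weak sufficient condition (WSCMS), and hence under directional quasi- or pseudo-normality. In the same setting we weaken the hypothesis and strengthen the conclusion until the two are equivalent. To each measure $\varphi$ of constraint violation we attach a directional normality condition. It holds if and only if every $C^1$ relaxation of the system that is exact at the reference point is metrically subregular, and we compute the worst modulus over these relaxations. For strictly differentiable $P$, every metrically subregular system satisfies the condition with an explicit Hilbert norm $\varphi$. For smooth $P$ and convex polyhedral $\Lambda$, directional quasi- and pseudo-normality are themselves equivalent to stability under relaxation, and classical quasi-normality is equivalent to an error bound that is uniform in all small componentwise tolerances. For complementarity and Karush--Kuhn--Tucker systems we give the exact condition in explicit form.
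\end{abstract}

\section{Introduction}

This paper is concerned with error bounds for the system
\begin{equation}\label{GS}
P(x)\in\Lambda ,
\end{equation}
where $P:\X\to\Y$ is a continuous map between finite-dimensional Hilbert spaces and $\Lambda\subseteq\Y$ is closed. Coordinates in $\Y$ refer to a fixed orthonormal basis $e_1,\dots,e_m$. We put $G(x):=P(x)-\Lambda$ and $S:=P^{-1}(\Lambda)$, and fix $\xb\in S$. The map $G$ is metrically subregular at $(\xb,0)$ if for some $\kappa_0\ge0$
\begin{equation}\label{MS}
d(x,S)\le\kappa_0\,d(P(x),\Lambda)\quad\text{for all $x$ near }\xb .
\end{equation}

Most sufficient conditions for \eqref{MS} exclude certain abnormal multipliers. The first-order sufficient condition (FOSCMS) of Gfrerer and Klatte \cite{GK} excludes those that arise along linearized feasible directions. Quasi- and pseudo-normality \cite{Hes,BO,GYZ} exclude those whose signs agree with the constraint violations along some sequence. Bai, Ye and Zhang combined the two ideas. Their main theorem \cite[Theorem 3.1]{BYZ}, which rests on a criterion of Gfrerer \cite{G14}, states that a condition called WSCMS implies \eqref{MS}. It follows that directional quasi- and pseudo-normality imply \eqref{MS} \cite[Corollary 4.1]{BYZ}.

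Benko, \v Cervinka and Hoheisel \cite{BCH} found the latter two conditions independently and developed them for disjunctive programs. Mao and Ye \cite{MY} carried the three implications to Asplund spaces. In all these results the conclusion is subregularity of the single system \eqref{GS}, and quasi-normality is known not to be necessary for it \cite{MT}. For nonlinear programs with Lipschitz gradients, Andreani, Haeser, Prado and Secchin \cite{AHPS} showed that \eqref{MS} is equivalent to a relaxed quasi-normality and to a Polyak--\L ojasiewicz inequality. For general systems, bounds on the local slope of the residual are sufficient but not necessary \cite{Io,Kr}. Exact descriptions of \eqref{MS} of other kinds are given in \cite{Kr} and \cite[Corollary 3.4]{GM}.

Metric subregularity is easily lost under perturbation; see \cite{DGKO,KLT}. Gfrerer \cite{G11} characterized its stability under all $C^1$ perturbations that vanish to first order at $\xb$. For smooth $P$ his condition amounts to FOSCMS, which even linear systems can violate. The property can also be lost when the constraints are merely \emph{relaxed}. The system $x_2=0$, $x_2^2\le0$ in $\R^2$ is subregular at the origin. Its relaxation $|x_2|\le x_1^2$, $x_2^2\le0$ is not, as the points $(t,t^2)$ show.

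Our purpose is to show that stability under relaxation is the property which conditions of quasi-normal type describe. We consider the systems
\begin{equation}\label{RS}
P(x)\in\Lambda+B(\beta(x)),\qquad B(c):=\{y\mid\varphi(y)\le c\},
\end{equation}
where $\varphi:\Y\to\R^p_+$ measures the violation and $\beta(x)\in\R^p_+$ is a vector of tolerances. The sets $B(c)$ may be balls, boxes, polytopes or ellipsoids. The results are as follows.
\begin{itemize}
\item Theorem \ref{main} gives a multiplier condition, directional $\varphi$-normality, that is necessary and sufficient for subregularity of \eqref{RS} for all $C^1$ functions $\beta\ge0$ with $\beta(\xb)=0$. It also gives the exact worst-case modulus. For $\varphi=\|\cdot\|$ the condition follows from WSCMS, so \cite[Theorem 3.1]{BYZ} is recovered by taking $\beta=0$.
\item Theorem \ref{complete} shows that, for strictly differentiable $P$ and any closed $\Lambda$, the condition holds for some $\varphi$ if and only if \eqref{MS} holds. It therefore covers systems for which WSCMS and the slope conditions fail.
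\item Theorems \ref{qp} and \ref{conv} strengthen \cite[Corollary 4.1]{BYZ} in the same way and supply converses. In particular, Hestenes' quasi-normality is equivalent to a uniform error bound for relaxed nonlinear programs (Corollary \ref{nlp}). To our knowledge this is new even for inequality systems.
\end{itemize}
Like WSCMS, our conditions are sequential, and we work in finite dimensions only.

Section 2 contains definitions and a preliminary lemma. The main results are proved in Section 3. Section 4 treats quasi- and pseudo-normality, and Section 5 treats complementarity and Karush--Kuhn--Tucker (KKT) systems.

\section{Preliminaries and preliminary results}

We use the notation of \cite{RW,BYZ}. Inequalities between vectors and the positive part $b_+$ are understood componentwise, and $\supp b:=\{j\mid b_j\ne0\}$. The tangent, regular normal and limiting normal cones to a set $\Omega$ are $T_\Omega$, $\widehat N_\Omega$ and $N_\Omega$.

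\begin{defn}[directional normals and coderivatives]
The cone $N_\Omega(y;d)$ consists of the limits of vectors $\zeta_k\in\widehat N_\Omega(y+t_kd_k)$ with $t_k\downarrow0$ and $d_k\to d$. For a set-valued map $F$, we write $x^*\in\widehat D^*F(x,b)(\lambda)$ if $(x^*,-\lambda)\in\widehat N_{\gph F}(x,b)$, and we omit $b$ if $F$ is single-valued. We write $x^*\in D^*P(\xb;(u,\xi))(\zeta)$ if $(x^*,-\zeta)\in N_{\gph P}((\xb,P(\xb));(u,\xi))$. The extended linearized cone is
\[
\widetilde{\mathcal L}(\xb):=\{(u,\xi)\in T_{\gph P}(\xb,P(\xb))\mid \xi\in T_\Lambda(P(\xb))\}.
\]
\end{defn}

\begin{defn}[the conditions of \cite{BYZ}]\label{old}
Consider $(0,0)\ne(u,\xi)\in\widetilde{\mathcal L}(\xb)$, a vector $\zeta\neq0$, and sequences $t_k\downarrow0$ and $(u_k,s_k,\zeta_k)\to(u,P(\xb),\zeta)$ with
\begin{equation}\label{abn}
0\in D^*P(\xb;(u,\xi))(\zeta),\qquad\zeta\in N_\Lambda(P(\xb);\xi),\qquad\zeta_k\in\widehat N_\Lambda(s_k).
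\end{equation}
Put $x_k:=\xb+t_ku_k$ and $y_k:=P(x_k)-s_k$. WSCMS, directional quasi-normality and directional pseudo-normality mean that no such data satisfy, respectively,
\begin{itemize}
\item[(W)] $\|\zeta\|=1$, $x_k\notin S$, $y_k/t_k\to0$ and $\ip{\zeta_k}{y_k/\|y_k\|}\to1$;
\item[(Q)] $\zeta_i(y_k)_i>0$ whenever $\zeta_i\ne0$;
\item[(P)] $\ip{\zeta}{y_k}>0$.
\end{itemize}
For $P$ of class $C^1$, classical quasi- and pseudo-normality are obtained by allowing any sequence $x_k\to\xb$ and replacing the first two relations in \eqref{abn} by $\nabla P(\xb)^*\zeta=0$.
\end{defn}

\begin{defn}[violation measures]
A \emph{violation measure} is a map $\varphi:\Y\to\R^p_+$ that vanishes only at $0$ and whose components $\varphi_j$ are convex, positively homogeneous, and $C^1$ on $\{\varphi_j>0\}$.
\end{defn}

Such a map is Lipschitz, and $\|\varphi(y)\|$ lies between two positive multiples of $\|y\|$. Every Hilbert norm is a violation measure with $p=1$. We call $\varphi$ \emph{polyhedral} if $\varphi_j(y)=\ip{a_j}{y}_+$ for vectors $a_1,\dots,a_p$ that positively span $\Y$. The vectors $\pm e_1,\dots,\pm e_m$ give the \emph{box measure} $\phb$.

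Given $\varphi$ and $c\in\R^p_+$, define
\[
F(x):=\varphi(G(x)),\qquad S(c):=P^{-1}(\Lambda+B(c)),\qquad r(x,c):=\min_{b\in F(x)}\|(b-c)_+\| .
\]
The graph of $F$ is closed because $\varphi$ is continuous and coercive, and so the minimum is attained. The residual $r$ is continuous, and it is $1$-Lipschitz in $c$. The set $S(c)$ is the zero set of $r(\cdot,c)$. It increases with $c$, and $S(0)=S$. For $\varphi=\|\cdot\|$ and for $\varphi=\phb$ we have $\|(\varphi(y)-c)_+\|=d(y,B(c))$, and hence
\[
r(x,c)=d\big(P(x),\Lambda+B(c)\big).
\]

For a continuous $\beta:\X\to\R^p_+$, let $r_\beta(x):=r(x,\beta(x))$. Its zero set $S_\beta\supseteq S$ is the solution set of \eqref{RS}. We call $\beta$ a \emph{tolerance function} if $\beta(\xb)=0$. The subregularity modulus of \eqref{RS} is
\[
\sr(\beta):=\inf\{\kappa>0\mid d(x,S_\beta)\le\kappa\,r_\beta(x)\text{ for all $x$ near }\xb\}.
\]
For every $\varphi$, property \eqref{MS} is equivalent to $\sr(0)<\infty$. We use the conventions $\inf\emptyset=1/0=\infty$ and $1/\infty=0$.

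\begin{defn}[efficient quadruples]\label{eff}
A quadruple $(x,b,\lambda,x^*)$ is \emph{efficient} if
\begin{itemize}
\item[(E1)] $b\in F(x)$, and $b$ is the only $b'\in F(x)$ with $b'\le b$;
\item[(E2)] $\lambda\in\R^p_+$, $\|\lambda\|=1$ and $\supp\lambda=\supp b$;
\item[(E3)] $x^*\in\widehat D^*F(x,b)(\lambda)$.
\end{itemize}
\end{defn}

By (E2) we have $b\ne0$, so (E1) gives $x\notin S$. The next lemma expresses (E3) through $P$ and $\Lambda$. Its last step is that of \cite[Lemma 3.2]{BYZ}.

\begin{lemma}\label{decode}
Let $(x,b,\lambda,x^*)$ be efficient. Choose $s\in\Lambda$ such that $y:=P(x)-s$ satisfies $\varphi(y)=b$, and put $\zeta:=\sum_{j\in\supp b}\lambda_j\nabla\varphi_j(y)$. Then
\[
x^*\in\widehat D^*P(x)(\zeta),\qquad\zeta\in\widehat N_\Lambda(s).
\]
\end{lemma}
\begin{proof}
We have $\ip{\lambda}{\varphi(y')-b}=\ip{\zeta}{y'-y}+o(\|y'-y\|)$, and $\varphi$ is Lipschitz. Hence (E3) gives
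\[
\ip{x^*}{x'-x}-\ip{\zeta}{y'-y}\le o(\|x'-x\|+\|y'-y\|),\qquad(x',y')\in\gph G.
\]
For the first inclusion take $y'=P(x')-s$. For the second take $x'=x$ and $y'=P(x)-s'$ with $s'\in\Lambda$.
\end{proof}

For $\varphi=\|\cdot\|$, the point $s$ is nearest to $P(x)$ in $\Lambda$, and $\zeta=y/\|y\|$. For $\varphi=\phb$, the coordinate box with opposite corners $s$ and $P(x)$ meets $\Lambda$ only in $s$, and $\zeta$ is a unit vector with exactly the sign pattern of $y$.

\section{Necessary and sufficient condition for metric subregularity of relaxed systems}

In this section we introduce the new condition, prove the main theorem, and compare it with WSCMS.

\begin{defn}[directional $\varphi$-normality]
Let
\[
\sigma_\varphi:=\liminf_{x\to\xb,\ b/\|x-\xb\|\to0}\|x^*\|,\qquad
\bar\sigma_\varphi:=\liminf_{x\to\xb,\ b\to0}\|x^*\| .
\]
Both lower limits are taken over efficient quadruples, and they equal $\infty$ if there is no admissible sequence. We say that \emph{directional $\varphi$-normality} holds at $\xb$ if $\sigma_\varphi>0$, and that \emph{$\varphi$-normality} holds if $\bar\sigma_\varphi>0$.
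\end{defn}

Clearly $\bar\sigma_\varphi\le\sigma_\varphi$. We need three lemmas. The first produces an efficient quadruple wherever a relaxed system violates an error bound. It uses a quadratic penalty, as is usual for enhanced Fritz John conditions \cite{Hes,BO}. An additional strictly monotone term enforces (E1) and (E2).

\begin{lemma}\label{descent}
Let $\beta:\X\to\R^p_+$ be $\varepsilon$-Lipschitz, where $\varepsilon\ge0$. Let $\alpha>0$ and suppose that $r_\beta(x_0)<\alpha\,d(x_0,S_\beta)$. Then for every $\rho>r_\beta(x_0)$ there is an efficient quadruple with
\[
\|x-x_0\|\le\rho/\alpha,\qquad\|b\|\le\rho+\|\beta(x)\|,\qquad\|x^*\|\le\alpha+\varepsilon .
\]
\end{lemma}
\begin{proof}
Let $b_0\in F(x_0)$ attain the minimum defining $r_\beta(x_0)$. Choose $\mu>0$ so small that
\[
\rho':=r_\beta(x_0)+\mu\|b_0\|^2<\min\{\rho,\ \alpha\,d(x_0,S_\beta)\}.
\]
For $k\ge1$ the coercive function
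\[
\Theta_k(z,x,b):=\|(b-\beta(z))_+\|+\mu\|b\|^2+\alpha\|z-x_0\|+k\|x-z\|^2
\]
has a minimizer $(z_k,x_k,b_k)$ on $\X\times\gph F$. The minimum is at most $\Theta_k(x_0,x_0,b_0)=\rho'$. Hence a subsequence of the minimizers converges to a point $(\hat z,\hat z,\hat b)$ with $\hat b\in F(\hat z)$ and $\alpha\|\hat z-x_0\|\le\rho'$. In particular $\hat z\notin S_\beta$, so
\[
w_k:=(b_k-\beta(z_k))_+\to(\hat b-\beta(\hat z))_+\ne0 .
\]
Also $0\le b_k\le w_k+\beta(z_k)$ and $\|w_k\|\le\rho'<\rho$. We can therefore fix $k$ such that $w_k\ne0$, $\|x_k-x_0\|\le\rho/\alpha$ and $\|b_k\|\le\rho+\|\beta(x_k)\|$.

The function $\Theta_k$ is strictly increasing in each component of $b\in\R^p_+$, so $(x_k,b_k)$ satisfies (E1). Since $w_k\neq0$, the function $\Theta_k(z_k,\cdot,\cdot)$ is differentiable at $(x_k,b_k)$. Minimality gives
\[
\big(2k(z_k-x_k),-\lambda'\big)\in\widehat N_{\gph F}(x_k,b_k),\qquad\lambda':=\frac{w_k}{\|w_k\|}+2\mu b_k .
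\]
Because $\beta\ge0$, we have $\supp w_k\subseteq\supp b_k$. Thus $\lambda'\ge0$, $\supp\lambda'=\supp b_k$ and $\|\lambda'\|\ge1$. Finally, $z_k$ minimizes the sum of $k\|x_k-\cdot\|^2$ and an $(\alpha+\varepsilon)$-Lipschitz function, so $2k\|z_k-x_k\|\le\alpha+\varepsilon$. Dividing the normal vector by $\|\lambda'\|$ gives the required quadruple.
\end{proof}

The second lemma is a converse. Each efficient quadruple yields a relaxed system whose error bound constant is at least about $1/\|x^*\|$.

\begin{lemma}\label{lower}
Let $(x,b,\lambda,x^*)$ be efficient and let $\alpha>\|x^*\|$. For all small $\tau>0$, the vector $c:=b-\tau\lambda$ lies in $\R^p_+$ and
\[
0<r(x,c)\le\tau\le\alpha\,d(x,S(c)).
\]
\end{lemma}
\begin{proof}
By (E2), $c\ge0$ for small $\tau$. By (E1), $r(x,c)>0$. Moreover $r(x,c)\le\|b-c\|=\tau$.

Suppose that the last inequality fails along a sequence $\tau_k\downarrow0$. Then there are $(x_k,b_k)\in\gph F$ with $\alpha\|x_k-x\|<\tau_k$ and $0\le b_k\le b-\tau_k\lambda$. Every cluster point of $(b_k)$ belongs to $F(x)$ and is at most $b$. Hence $b_k\to b$ by (E1). Put
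\[
\Delta_k:=\ip{\lambda}{b-b_k}\ge\tau_k>\alpha\|x_k-x\| .
\]
The vector $b-b_k$ is nonnegative and vanishes outside $\supp b=\supp\lambda$. Therefore $\|b-b_k\|\le\Delta_k/\min_{j\in\supp\lambda}\lambda_j$. Now (E3) yields
\[
\Big(1-\frac{\|x^*\|}{\alpha}\Big)\Delta_k\le\ip{x^*}{x_k-x}-\ip{\lambda}{b_k-b}\le o(\|x_k-x\|+\|b_k-b\|)=o(\Delta_k),
\]
which is impossible.
\end{proof}

The third lemma joins a sequence of constant tolerances into one smooth tolerance function. The use of disjoint bumps follows Gfrerer \cite{G11}; here they must be nonnegative.

\begin{lemma}\label{bump}
Let $x_k\to\xb$, $c_k\in\R^p_+$, $x_k\notin S(c_k)$ and $\|c_k\|+r(x_k,c_k)=o(\|x_k-\xb\|)$. Then there is a $C^1$ tolerance function $\beta$ with
\[
\sr(\beta)\ge\liminf_{k\to\infty}\frac{d(x_k,S(c_k))}{r(x_k,c_k)} .
\]
\end{lemma}
\begin{proof}
Put $t_k:=\|x_k-\xb\|>0$ and pass to a subsequence with $t_{k+1}<t_k/4$. The closed balls $U_k$ with centers $x_k$ and radii $t_k/2$ are then disjoint. Take a smooth $\chi:\X\to[0,1]$ with $\chi(0)=1$ and support in the open ball of radius $1/2$. Define
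\[
\beta(x):=\sum_k\chi\Big(\frac{x-x_k}{t_k}\Big)c_k .
\]
This function is smooth away from $\xb$. On $U_k$, both $\|\beta(x)\|/\|x-\xb\|$ and $\|\nabla\beta(x)\|$ are $O(\|c_k\|/t_k)=o(1)$. Hence $\beta$ is a $C^1$ tolerance function.

We have $r_\beta(x_k)=r(x_k,c_k)=o(t_k)$. Since $\beta\le c_k$ on $U_k$, we also have $S_\beta\cap U_k\subseteq S(c_k)$. Thus $d(x_k,S_\beta)\ge\min\{t_k/2,\ d(x_k,S(c_k))\}$. Dividing by $r_\beta(x_k)$ proves the claim.
\end{proof}

\begin{thm}\label{main}
Let $P$ be continuous, $\Lambda$ closed, $P(\xb)\in\Lambda$, and let $\varphi$ be a violation measure. The following are equivalent.
\begin{itemize}
\item[\rm(a)] Directional $\varphi$-normality holds at $\xb$.
\item[\rm(b)] $\sr(\beta)<\infty$ for every $C^1$ tolerance function $\beta$.
\item[\rm(c)] There are $\kappa,\varepsilon>0$ such that, for every $\varepsilon$-Lipschitz tolerance function $\beta$,
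\[
d(x,S_\beta)\le\kappa\,r_\beta(x)\quad\text{whenever }\|x-\xb\|\le\varepsilon .
\]
\end{itemize}
Moreover,
\begin{equation}\label{formula}
\inf\{\kappa\mid\text{\rm(c) holds for some }\varepsilon\}=\max_{\beta}\ \sr(\beta)=\max\{\sr(0),\,1/\sigma_\varphi\},
\end{equation}
where $\beta$ ranges over the $C^1$ tolerance functions.
\end{thm}
\begin{proof}
(a)$\Rightarrow$(c). We first show that for each $\alpha\in(0,\sigma_\varphi)$ there is $\delta>0$ such that, for all $\delta$-Lipschitz tolerance functions $\beta$,
\begin{equation}\label{crit}
\|z-\xb\|\le\delta,\quad r_\beta(z)\le\delta\|z-\xb\|\quad\Longrightarrow\quad\alpha\,d(z,S_\beta)\le r_\beta(z).
\end{equation}
Otherwise there are counterexamples $z_k,\beta_k$ with $\delta_k\downarrow0$, and $t_k:=\|z_k-\xb\|>0$. Lemma \ref{descent} with $\rho=2\delta_kt_k$ gives efficient quadruples such that
\[
\|x_k-z_k\|\le2\delta_kt_k/\alpha,\qquad\|b_k\|\le2\delta_kt_k+\delta_k\|x_k-\xb\|,\qquad\|x_k^*\|\le\alpha+\delta_k .
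\]
Then $\|x_k-\xb\|/t_k\to1$ and $b_k/\|x_k-\xb\|\to0$. This gives $\sigma_\varphi\le\alpha$, a contradiction.

If $r_0(z)>\delta\|z-\xb\|$, then $d(z,S)\le\|z-\xb\|<r_0(z)/\delta$. Together with \eqref{crit} for $\beta=0$, this shows that $\sr(0)<\infty$.

Now let $\kappa>\kappa'>\max\{\sr(0),1/\sigma_\varphi\}$, and take $\delta$ from \eqref{crit} with $\alpha=1/\kappa$. Choose $\varepsilon\in(0,\delta]$ such that $\kappa'(1+\varepsilon/\delta)\le\kappa$ and $d(z,S)\le\kappa'r_0(z)$ for $\|z-\xb\|\le\varepsilon$. Let $\beta$ be an $\varepsilon$-Lipschitz tolerance function and let $\|z-\xb\|\le\varepsilon$. If $r_\beta(z)\le\delta\|z-\xb\|$, then \eqref{crit} gives the required bound. Otherwise
\[
d(z,S_\beta)\le d(z,S)\le\kappa'\big(r_\beta(z)+\varepsilon\|z-\xb\|\big)\le\kappa'(1+\varepsilon/\delta)\,r_\beta(z)\le\kappa\,r_\beta(z).
\]
Thus (c) holds for every $\kappa>\max\{\sr(0),1/\sigma_\varphi\}$.

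(c)$\Rightarrow$(b). Each component of a $C^1$ tolerance function $\beta$ has a minimum at $\xb$. So $\nabla\beta(\xb)=0$, and $\beta$ is $\varepsilon$-Lipschitz on a ball around $\xb$. Composing $\beta$ with the projection onto this ball makes it globally $\varepsilon$-Lipschitz. This does not change $\sr(\beta)$, because points of $S_\beta$ nearest to $x$ lie within $2\|x-\xb\|$ of $\xb$. Hence $\sr(\beta)\le\kappa$.

(b)$\Rightarrow$(a). We may assume $\sigma_\varphi<\infty$. Choose efficient quadruples with $x_k\to\xb$, $b_k=o(\|x_k-\xb\|)$ and $\|x_k^*\|\to\sigma_\varphi$. Lemma \ref{lower} gives $c_k=b_k-\tau_k\lambda_k\ge0$ with
\[
0<r(x_k,c_k)\le\tau_k\le(\|x_k^*\|+1/k)\,d(x_k,S(c_k)).
\]
Both $\|c_k\|$ and $\tau_k$ are at most $\|b_k\|$. Lemma \ref{bump} therefore yields a $C^1$ tolerance function with $\sr(\beta)\ge1/\sigma_\varphi$. Under (b) this forces $\sigma_\varphi>0$.

The function just constructed and the function $\beta=0$ give the lower bound in \eqref{formula} and its attainment. The first two parts of the proof give the upper bounds.
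\end{proof}

The nondirectional condition describes constant tolerances.

\begin{thm}\label{const}
In the setting of Theorem \ref{main}, $\varphi$-normality holds at $\xb$ if and only if there are $\kappa,\delta>0$ such that
\begin{equation}\label{unif}
d(x,S(c))\le\kappa\,r(x,c)\quad\text{whenever }\|x-\xb\|\le\delta,\ c\in\R^p_+,\ \|c\|\le\delta .
\end{equation}
The infimum of these $\kappa$ is $1/\bar\sigma_\varphi$.
\end{thm}
\begin{proof}
Suppose that, for a given $\kappa$, \eqref{unif} fails at points $(z_k,c_k)\to(\xb,0)$. Apply Lemma \ref{descent} with $\beta\equiv c_k$, $\alpha=1/\kappa$ and $\rho=r(z_k,c_k)+1/k\to0$. It gives efficient quadruples with $(x_k,b_k)\to(\xb,0)$ and $\|x_k^*\|\le1/\kappa$. So $\bar\sigma_\varphi\le1/\kappa$.

Conversely, let \eqref{unif} hold, and take an efficient quadruple with $\|x-\xb\|\le\delta$ and $\|b\|\le\delta$. For every $\alpha>\|x^*\|$, Lemma \ref{lower} gives $\tau\le\alpha\kappa\tau$ for small $\tau>0$. Hence $\bar\sigma_\varphi\ge1/\kappa$.
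\end{proof}

Estimate \eqref{unif} implies the Aubin property of $c\mapsto S(c)$ relative to $\R^p_+$, whereas \eqref{MS} is only calmness at $c=0$. For $p=1$, Theorem \ref{const} is essentially a local form of the slope characterization of Az\'e and Corvellec \cite{AC}. A different, general criterion for the Aubin property relative to a convex set is given in \cite{MLYY}.

To compare our condition with WSCMS we pass to the limit, as in the proof of \cite[Theorem 3.1]{BYZ}.

\begin{prop}\label{limit}
Let $\sigma_\varphi=0$. Then there are efficient quadruples $(x_k,b_k,\lambda_k,x_k^*)$, with associated $s_k,y_k,\zeta_k$ as in Lemma \ref{decode}, a direction $(0,0)\neq(u,\xi)\in\widetilde{\mathcal L}(\xb)$ and $t_k\downarrow0$ such that
\[
(x_k-\xb)/t_k\to u,\qquad y_k/t_k\to0,\qquad s_k\to P(\xb),\qquad(\lambda_k,\zeta_k)\to(\lambda,\zeta),
\]
and \eqref{abn} holds.
\end{prop}
\begin{proof}
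Take efficient quadruples with $x_k\to\xb$, $b_k=o(\|x_k-\xb\|)$ and $x_k^*\to0$. Put $t_k:=\|(x_k-\xb,P(x_k)-P(\xb))\|$, so that $y_k=o(t_k)$. Along a subsequence, the bounded sequences $\lambda_k$ and $\zeta_k$ converge, and $(x_k-\xb,P(x_k)-P(\xb))/t_k$ tends to a unit vector $(u,\xi)$. Then $(s_k-P(\xb))/t_k\to\xi$, so $(u,\xi)\in\widetilde{\mathcal L}(\xb)$. Letting $k\to\infty$ in Lemma \ref{decode} gives \eqref{abn}.
\end{proof}

\begin{cor}\label{wscms}
WSCMS implies directional $\|\cdot\|$-normality. Hence, under WSCMS, there are $\kappa,\varepsilon>0$ such that
\[
d\big(x,\{z\mid d(P(z),\Lambda)\le\beta(z)\}\big)\le\kappa\,\big(d(P(x),\Lambda)-\beta(x)\big)_+
\]
for $\|x-\xb\|\le\varepsilon$ and every $\varepsilon$-Lipschitz $\beta:\X\to\R_+$ with $\beta(\xb)=0$.
\end{cor}
\begin{proof}
If $\sigma_{\|\cdot\|}=0$, the data of Proposition \ref{limit} have $x_k\notin S$ and $\zeta_k=y_k/\|y_k\|$. They therefore satisfy (W). The estimate is Theorem \ref{main}(c).
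\end{proof}

We next show that the freedom to choose $\varphi$ closes the gap between sufficiency and necessity for \eqref{MS} itself. Let $P$ be strictly differentiable at $\xb$ and put $A:=\nabla P(\xb)$. For $\theta>0$ define the Hilbert norm
\begin{equation}\label{LM}
\psi_\theta(y):=\min_{v\in\X}\big(\|v\|^2+\theta^2\|y-Av\|^2\big)^{1/2}=\ip{y}{(AA^*+\theta^{-2}I)^{-1}y}^{1/2}.
\end{equation}
The minimization is a Levenberg--Marquardt subproblem. The comparison with a nearest solution used below is familiar from the analysis of that method \cite{YF}.

\begin{thm}\label{complete}
Let $P$ be strictly differentiable at $\xb$ and let $\Lambda$ be closed. Then $G$ is metrically subregular at $(\xb,0)$ if and only if directional $\varphi$-normality holds for some violation measure $\varphi$. More precisely, \eqref{MS} implies
\[
\sigma_{\psi_\theta}\ge\bar\sigma_{\psi_\theta}\ge\frac{\theta^2-\kappa_0^2}{\theta^2+\kappa_0^2}\qquad\text{for all }\theta>\kappa_0 .
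\]
\end{thm}
\begin{proof}
Sufficiency is Theorem \ref{main} with $\beta=0$. Assume \eqref{MS}. Write $\psi:=\psi_\theta$ and $\sigma:=\bar\sigma_\psi$; we may assume $\sigma<\infty$. Take efficient quadruples with $(x_k,b_k)\to(\xb,0)$ and $\|x_k^*\|\to\sigma$, and let $s_k,y_k,\zeta_k$ be as in Lemma \ref{decode}. By (E1),
\[
0<b_k=\psi(y_k)=\min_{y\in G(x_k)}\psi(y).
\]
Let $v_k$ be the minimizer in \eqref{LM} for $y_k$, and put $w_k:=y_k-Av_k$. Then
\[
v_k=\theta^2A^*w_k,\qquad b_k^2=\|v_k\|^2+\theta^2\|w_k\|^2,\qquad\zeta_k=\nabla\psi(y_k)=\theta^2w_k/b_k .
\]
In particular $A^*\zeta_k=v_k/b_k$ and $\|\zeta_k\|\le\theta$. By strict differentiability, $P-A$ is Lipschitz near $x_k$ with a constant $\omega_k\to0$. Since $x_k^*\in\widehat D^*P(x_k)(\zeta_k)$, we get $\|x_k^*-A^*\zeta_k\|\le\omega_k\theta$. It follows that
\[
\|v_k\|/b_k\to\sigma\le1,\qquad\theta\|w_k\|/b_k\to\sqrt{1-\sigma^2}.
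\]

Strict differentiability also gives $P(x_k-v_k)-s_k=w_k+o(b_k)$. Applying \eqref{MS} at $x_k-v_k$, we find $x_k'\in S$ with
\[
\|x_k-x_k'\|\le\|v_k\|+\kappa_0\|w_k\|+o(b_k)=O(b_k).
\]
Now $P(x_k)-P(x_k')\in G(x_k)$, and $\psi(Av)\le\|v\|$ for all $v$. Therefore
\[
b_k\le\psi\big(P(x_k)-P(x_k')\big)\le\|x_k-x_k'\|+o(b_k).
\]
Dividing by $b_k$ and passing to the limit gives $1\le\sigma+(\kappa_0/\theta)\sqrt{1-\sigma^2}$. Hence $(1-\sigma)/(1+\sigma)\le\kappa_0^2/\theta^2$, which is the stated bound.
\end{proof}

Thus every smooth subregular system, however irregular $\Lambda$ may be, satisfies the uniform estimates of Theorems \ref{main} and \ref{const} for suitable ellipsoidal tolerances.

\begin{remark}
If $P$ is only continuous, Theorem \ref{complete} applies to the equivalent system $(x,0)\in\gph G$, whose defining map is linear. That system is subregular at $\xb$ exactly when \eqref{GS} is. Indeed, $d((x,0),\gph G)\le d(P(x),\Lambda)$, while \eqref{MS} gives $d(x,S)\le\|x-x'\|+\kappa_0\|y'\|$ for a point $(x',y')\in\gph G$ nearest to $(x,0)$. So we obtain a necessary and sufficient condition for \eqref{MS} in the whole setting of \cite{BYZ}.
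\end{remark}

\begin{example}[WSCMS fails but $\varphi$-normality holds]
Let $\xb=0\in\R^2$,
\[
P(x)=(x_2-2x_1^2,\ x_1^2,\ x_2),\qquad\Lambda=(\{0\}^2\times\R)\cup(\R^2\times\{0\}).
\]
Then $S=\{x_2=0\}$ and $d(P(x),\Lambda)=\min\{q(x),|x_2|\}$, where $q(x):=((x_2-2x_1^2)^2+x_1^4)^{1/2}$. At $x=(t,2t^2)$ with $t\downarrow0$, the choice $s=(0,0,2t^2)$, $\zeta=e_2$ satisfies \eqref{abn} and (W) with $u=(1,0)$ and $\xi=0$. So WSCMS fails. The residual is smooth near these points, with value $t^2$ and gradient $(2t,0)$. Hence conditions that bound its local slope from below fail as well.

Now take $\varphi(y)=(y_1^2+y_2^2+y_3^2/9)^{1/2}$. Since $|x_2|\le\sqrt5\,q(x)$, we have $r(x,c)=(|x_2|/3-c)_+$ and $d(x,S(c))=3r(x,c)$. By Theorem \ref{const}, $\bar\sigma_\varphi=1/3$.
\end{example}

\section{Directional quasi-/pseudo-normality}

We now identify the relaxations that correspond to the two sign conditions. The first result strengthens \cite[Corollary 4.1]{BYZ}.

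\begin{thm}\label{qp}
Let $P$ be continuous and $\Lambda$ closed. Directional quasi-normality implies statements {\rm(a)--(c)} of Theorem \ref{main} for $\varphi=\phb$. Directional pseudo-normality implies them for every polyhedral $\varphi$.
\end{thm}
\begin{proof}
Let $\varphi$ be polyhedral with $\sigma_\varphi=0$, and take the data of Proposition \ref{limit}. Then $\|\lambda\|=1$ and $\zeta=\sum_j\lambda_ja_j$. By (E2), $\ip{a_j}{y_k}>0$ for $j\in\supp\lambda$ and large $k$. Hence $\ip{\zeta}{y_k}>0$, so $\zeta\ne0$ and (P) holds. If $\varphi=\phb$, then $\zeta_k$ has the sign pattern of $y_k$, and (Q) holds for large $k$.
\end{proof}

For the converse we use the following observation.

\begin{lemma}\label{convex}
Let $P$ be $C^1$, $\Lambda$ convex and $\varphi$ polyhedral. Let $\lambda\in\R^p_+$ be a unit vector such that $\zeta:=\sum_j\lambda_ja_j$ satisfies $\nabla P(\xb)^*\zeta=0$. Suppose that $x_k\to\xb$, $s_k\to P(\xb)$, $\zeta\in N_\Lambda(s_k)$, and that $y_k:=P(x_k)-s_k$ satisfies $\ip{a_j}{y_k}>0$ for $j\in\supp\lambda$. Then $\bar\sigma_\varphi=0$. If also $y_k=o(\|x_k-\xb\|)$, then $\sigma_\varphi=0$.
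\end{lemma}
\begin{proof}
Choose $\tau_k>0$ with $c_k:=\varphi(y_k)-\tau_k\lambda\ge0$. Both $\tau_k$ and $\|c_k\|$ are $O(\|y_k\|)$. Let $x_k'$ be a point of $S(c_k)$ nearest to $x_k$. Then $x_k'\to\xb$, because $\xb\in S(c_k)$. Write $P(x_k')=s_k'+y_k'$ with $s_k'\in\Lambda$ and $\varphi(y_k')\le c_k$. We have $\ip{\zeta}{y_k'}\le\ip{\lambda}{c_k}=\ip{\zeta}{y_k}-\tau_k$ and $\ip{\zeta}{s_k'-s_k}\le0$. Hence
\[
r(x_k,c_k)\le\tau_k\le\ip{\zeta}{y_k-y_k'}\le\ip{\zeta}{P(x_k)-P(x_k')}=o(\|x_k-x_k'\|).
\]
So $x_k\notin S(c_k)$ and $d(x_k,S(c_k))/r(x_k,c_k)\to\infty$. The first claim follows from Theorem \ref{const}, and the second from Lemma \ref{bump} and Theorem \ref{main}.
\end{proof}

\begin{thm}\label{conv}
Let $P$ be $C^1$ and let $\Lambda$ be a convex polyhedron.
\begin{itemize}
\item[\rm(i)] Directional quasi-normality holds at $\xb$ if and only if $\sigma_{\phb}>0$.
\item[\rm(ii)] Directional pseudo-normality holds at $\xb$ if and only if $\sigma_\varphi>0$ for every polyhedral $\varphi$.
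\end{itemize}
The same equivalences hold for classical quasi- and pseudo-normality, with $\bar\sigma$ in place of $\sigma$.
\end{thm}
\begin{proof}
Put $A:=\nabla P(\xb)$. The ``only if'' parts of (i) and (ii) are Theorem \ref{qp}. That proof also applies when $\bar\sigma_\varphi=0$, since Lemma \ref{decode} then gives $\nabla P(x_k)^*\zeta_k=x_k^*\to0$, and so $A^*\zeta=0$.

Conversely, take data as in Definition \ref{old} that satisfy (Q) or (P), scaled so that $\|\zeta\|=1$. Then $A^*\zeta=0$. A polyhedron has finitely many normal cones, all closed, so $\zeta\in N_\Lambda(s_k)$ along a subsequence. In case (Q), take $\varphi=\phb$ and $\lambda=\phb(\zeta)$. In case (P), take the polyhedral measure generated by $\zeta,\pm e_1,\dots,\pm e_m$, and $\lambda=(1,0,\dots,0)$. Lemma \ref{convex} gives $\bar\sigma_\varphi=0$, which settles the classical conditions.

In the directional case we have $u\ne0$ and $Au\in T_\Lambda(P(\xb))$. It remains to modify $s_k$ so that $y_k=o(t_k)$. Let $M$ be the face of $\Lambda$ on which $\ip{\zeta}{\cdot}$ is maximal. It contains $s_k$ and $P(\xb)$. For large $k$ it also contains $\hat s_k:=P(\xb)+t_kAu$, because $\Lambda$ is polyhedral and $\ip{\zeta}{Au}=0$. Thus
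\[
P(x_k)-\hat s_k=o(t_k),\qquad\ip{\zeta}{y_k}=\ip{\zeta}{P(x_k)-\hat s_k}=o(t_k).
\]
In case (P), replace $s_k$ by $\hat s_k$.

In case (Q), the terms $\zeta_i(y_k)_i$ with $i\in\supp\zeta$ are positive, so each is $o(t_k)$. Hence $(\hat s_k-s_k)_i=o(t_k)$ for these $i$. The polyhedra
\[
M_k:=\{s\in M\mid s_i=(s_k)_i\text{ for }i\in\supp\zeta\}
\]
are nonempty and differ only in their right-hand sides. By Hoffman's lemma \cite{Hof}, the distance to such a polyhedron is at most a constant, independent of $k$, times the violation of its constraints. So $d(\hat s_k,M_k)=o(t_k)$. Replace $s_k$ by the projection of $\hat s_k$ onto $M_k$, which preserves (Q).

In both cases the new $s_k$ lies in $M$ and $y_k=o(t_k)$. Lemma \ref{convex} gives $\sigma_\varphi=0$.
\end{proof}

Taking for $\Lambda$ the product of a nonpositive orthant and $\{0\}$, and using Theorems \ref{main} and \ref{const}, we obtain the following.

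\begin{cor}\label{nlp}
Let $g$ and $h$ be $C^1$ maps with $g(\xb)\le0$ and $h(\xb)=0$.
\begin{itemize}
\item[\rm(i)] The system $g\le0$, $h=0$ is quasi-normal at $\xb$ if and only if the systems
\[
g(x)\le c,\qquad-c'\le h(x)\le c'',
\]
for all small $c,c',c''\ge0$, satisfy an error bound with one constant on one neighborhood of $\xb$.
\item[\rm(ii)] The system $g\le0$ is directionally quasi-normal at $\xb$ if and only if $\tilde g\le0$ is metrically subregular at $\xb$ for every $C^1$ map $\tilde g\le g$ with $\tilde g(\xb)=g(\xb)$.
\end{itemize}
\end{cor}

The following implications summarize the general case. Here ``relaxations'' refers to $C^1$ tolerance functions.
\begin{align*}
\text{WSCMS}&\ \Longrightarrow\ \sigma_{\|\cdot\|}>0\iff\text{all ball relaxations are subregular},\\
\text{directional quasi-normality}&\ \Longrightarrow\ \sigma_{\phb}>0\iff\text{all box relaxations are subregular}.
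\end{align*}

\section{Applications to complementarity and KKT systems}

For nonconvex $\Lambda$, condition (E1) removes multipliers that directional quasi-normality has to exclude. We make this explicit for the system
\[
\text{(CS)}\qquad H(x)=0,\qquad0\le\Phi(x)\perp\Psi(x)\ge0,
\]
with $C^1$ maps $H:\R^n\to\R^d$ and $\Phi,\Psi:\R^n\to\R^l$. Here $P=(H,(\Phi_i,\Psi_i)_{i=1}^l)$ and $\Lambda=\{0\}^d\times\Omega^l$, where $\Omega:=\{z\in\R^2_+\mid z_1z_2=0\}$. The box relaxations of (CS) are
\[
-\beta^1\le H\le\beta^2,\qquad\Phi\ge-\beta^3,\qquad\Psi\ge-\beta^4,\qquad\min\{\Phi-\beta^5,\Psi-\beta^6\}\le0,
\]
with independent vector tolerances $\beta^1,\dots,\beta^6\ge0$. Let $\mathcal L(\xb)$ be the set of $u$ such that $\nabla H(\xb)u=0$ and $(\nabla\Phi_i(\xb)u,\nabla\Psi_i(\xb)u)\in T_\Omega(\Phi_i(\xb),\Psi_i(\xb))$ for all $i$.

\begin{thm}\label{cs}
For {\rm(CS)} and $\varphi=\phb$, statements {\rm(a)--(c)} of Theorem \ref{main} hold if and only if there are no $0\ne u\in\mathcal L(\xb)$, $(\eta,\gamma,\nu)\ne0$ and $x_k=\xb+t_ku_k$, with $t_k\downarrow0$ and $u_k\to u$, such that for all $i$ and $k$:
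\begin{itemize}
\item[\rm(i)] $\nabla H(\xb)^T\eta-\nabla\Phi(\xb)^T\gamma-\nabla\Psi(\xb)^T\nu=0$;
\item[\rm(ii)] $\gamma_i=0$ unless $\Phi_i(\xb)=\nabla\Phi_i(\xb)u=0$; $\nu_i=0$ unless $\Psi_i(\xb)=\nabla\Psi_i(\xb)u=0$; and either $\gamma_i,\nu_i>0$ or $\gamma_i\nu_i=0$;
\item[\rm(iii)] $\eta_iH_i(x_k)>0$ if $\eta_i\ne0$; $\gamma_i\Phi_i(x_k)<0$ if $\gamma_i\ne0$; and $\nu_i\Psi_i(x_k)<0$ if $\nu_i\ne0$;
\item[\rm(iv)] $\Phi_i(x_k)>0$ and $\Psi_i(x_k)>0$ if $\min\{\gamma_i,\nu_i\}<0$.
\end{itemize}
\end{thm}
\begin{proof}
For $z\in\R^2$, call $s\in\Omega$ \emph{minimal for $z$} if the rectangle with opposite corners $z$ and $s$ meets $\Omega$ only in $s$. If $z_1,z_2>0$, the minimal points are $(0,z_2)$ and $(z_1,0)$. Otherwise the only minimal point is $z_+$. In each case, every vector with the sign pattern of $z-s$ belongs to $\widehat N_\Omega(s)$. For $s\in\Lambda$, the vector $\phb(P(x)-s)$ satisfies (E1) exactly when, for each $i$, the $i$th pair of $s$ is minimal for $(\Phi_i(x),\Psi_i(x))$.

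Suppose that $\sigma_{\phb}=0$. Take the data of Proposition \ref{limit} and write the unit vector $\zeta$ as $(\eta,(-\gamma_i,-\nu_i)_i)$. Then $0\neq u\in\mathcal L(\xb)$ and (i) holds. For large $k$, (Q) holds as well, and this gives the part of (iii) concerning $\eta$.

Let $\gamma_i\ne0$. The corresponding coordinate of $y_k$ is nonzero. By the list of minimal points, it equals $\Phi_i(x_k)$. Hence $\gamma_i\Phi_i(x_k)<0$ and $\Phi_i(x_k)=o(t_k)$, so $\Phi_i(\xb)=\nabla\Phi_i(\xb)u=0$. If $\gamma_i<0$, this coordinate is positive. That happens only when $\Phi_i(x_k),\Psi_i(x_k)>0$ and the other coordinate of the pair in $y_k$ is zero, and then $\nu_i=0$. The same argument applies to $\nu_i$. This proves (ii)--(iv).

Conversely, let (i)--(iv) hold and put $\zeta:=(\eta,(-\gamma_i,-\nu_i)_i)$. Define $s_k\in\Lambda$ by taking its $i$th pair to be $(0,\Psi_i(x_k))$ if $\gamma_i<0$, to be $(\Phi_i(x_k),0)$ if $\nu_i<0$, and to be a point of $\Omega$ nearest to $(\Phi_i(x_k),\Psi_i(x_k))$ otherwise. All these pairs are minimal; in the first two cases this follows from (iv). By (ii) and $u\in\mathcal L(\xb)$, we have $y_k:=P(x_k)-s_k=o(t_k)$. By (ii) and (iii), condition (Q) holds. Hence
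\[
\zeta_k:=\frac{\zeta+y_k}{\|\zeta+y_k\|}
\]
has the sign pattern of $y_k$, and so $\zeta_k\in\widehat N_\Lambda(s_k)$.

Put $b_k:=\phb(y_k)$, $\lambda_k:=\phb(\zeta_k)$ and $x_k^*:=\nabla P(x_k)^*\zeta_k$. Then (E1) and (E2) hold. For fixed $k$ and $y'=P(x')-s'$ with $s'\in\Lambda$,
\[
\ip{x_k^*}{x'-x_k}-\ip{\zeta_k}{y'-y_k}=\ip{\zeta_k}{s'-s_k}+o(\|x'-x_k\|)\le o(\|x'-x_k\|+\|y'-y_k\|).
\]
Moreover $\|y'-y_k\|\le\sqrt2\,\|\phb(y')-b_k\|$, and $\ip{\zeta_k}{y'-y_k}=\ip{\lambda_k}{\phb(y')-b_k}$ for $y'$ near $y_k$. This gives (E3). Finally, $x_k^*\to0$ by (i). Hence $\sigma_{\phb}=0$.
\end{proof}

Without (iv), the condition of Theorem \ref{cs} is the directional quasi-normality of \cite[Definition 5.1]{BYZ}. Adding (iv) makes it necessary as well as sufficient for stability under relaxation. The next example shows that the two conditions differ.

\begin{example}[directional quasi-normality fails but Theorem \ref{cs} applies]
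Let $H(x)=x_2$, $\Phi(x)=x_1^2$, $\Psi(x)=0$ and $\xb=0\in\R^2$. The data $u=(1,0)$, $(\eta,\gamma,\nu)=(0,-1,0)$ and $x_k=(1/k,0)$ satisfy (i)--(iii). On the other hand, (i) forces $\eta=0$, (iii) forces $\nu=0$ and $\gamma\le0$, and (iv) rules out $\gamma<0$.
\end{example}

\begin{remark}[KKT systems]
Let $f,g,h$ be $C^2$ and $L(x,\mu,\pi):=f(x)+\mu^Tg(x)+\pi^Th(x)$. The KKT system is (CS) in the variables $(x,\mu,\pi)$, with $H=(\nabla_xL,h)$, $\Phi=-g$ and $\Psi=\mu$. Its box relaxations are approximate KKT conditions with a separate tolerance for each component. With $\eta=(\xi,\eta')$ and derivatives taken at the reference point, condition (i) becomes
\[
\nabla^2_{xx}L\,\xi+\nabla h^T\eta'+\nabla g^T\gamma=0,\qquad\nabla h\,\xi=0,\qquad\nu=\nabla g\,\xi .
\]
Condition (iv) requires $g_i(x_k)<0<(\mu_k)_i$ whenever $\gamma_i<0$ or $\nabla g_i\,\xi<0$. Theorem \ref{cs} thus determines exactly when the KKT error bound persists under all $C^1$ tolerances that vanish at the reference point.
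\end{remark}

\end{document}
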